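# Logarithmic Feedback SNR Is Necessary and Sufficient for Sending a Gaussian Sample Asymptotically at the Shannon Boundary

Claude

*Autonomous unpublished manuscript*

*Abstract*–A Gaussian sample is sent in $n$ cycles over an additive white Gaussian noise (AWGN) channel with signal-to-noise ratio (SNR) $q$. The receiver answers over an independent AWGN channel with SNR $q_f$. Both terminals may use arbitrary deterministic causal coding, and both are limited in mean energy per sample. Noiseless feedback gives the mean square error $(1+q)^{-n}$. We show that the least $q_f$ at which the exponent $\ln(1+q)$ is retained as $n\to\infty$ lies between $\ln(1+q)$ and $\ln(1+q)+K$, where $K$ is an absolute constant. More generally, losing at most $\delta\in[0,1]$ of the exponent requires $q_f=-2\ln\big(\delta+(1+q)^{-1/2}\big)+O(1)$, uniformly in $q$ and $\delta$. The constant $K$ is large, and the systems that attain the upper bound use block codes and rare high-energy retransmissions.

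*Index Terms*— Noisy feedback, analogue source, mean square error, threshold effect, Shannon boundary.

## I. INTRODUCTION

With noiseless feedback, a linear transmitting unit (TU) delivers a Gaussian sample to a base station (BS) at the Shannon boundary. Each cycle divides the mean square error (MSE) by $1+q$, where $q$ is the forward SNR [2],[3].

Platonov [1] studied such systems when the controls sent by BS reach TU with noise. His system stays at the boundary up to a threshold number of cycles, after which its output bit-rate falls to zero. When the noise comes from the feedback channel, his formula for the threshold says that $n$ cycles at the boundary need a feedback SNR of about $(1+q)^n$.

No other linear design avoids this loss. By the Elias–Butman bound [4],[5], a linear system gives a unit-variance sample an MSE of at least $1/(1+nq+nq_f)$. Nam et al. [6] recently gave linear designs that attain this bound asymptotically.

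This paper asks how good the feedback channel must be if both terminals are unrestricted and the system is to remain at the boundary as $n\to\infty$. Under mean energy constraints, the answer is
$$q_f=\ln(1+q)+O(1).$$
A sufficiently poor feedback channel therefore keeps every system off the boundary. At high SNR, however, a feedback channel exponentially weaker than the forward one gives the same exponent as a perfect one. We also find, to the same accuracy, the feedback SNR needed to come within a given distance of the boundary.

The closest earlier work concerns error probabilities of messages.

- Kim, Lapidoth and Weissman [7] bounded the two-message error exponent for the same pair of channels. Under an almost-sure feedback power constraint, they also bounded the gain in exponent at any rate by $2\sqrt{q_f(1+q_f)}$. Neither bound settles our question. The first always exceeds $\ln(1+q)$, and the second counts small errors that hardly affect the MSE.
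- Ben-Yishai and Shayevitz [8] used the knowledge of TU as side information for the feedback link. Their modulo schemes assume $q_f>q$.
- Draper and Sahai [9] and Mirghaderi, Goldsmith and Weissman [10] let the transmitter check a hash of the receiver's decision.

We take the rare retransmission from [7], and the simple system of Section IV.B adapts [9],[10]. Our main construction uses the random ball partitions of [11] and the idea of Mendel and Naor [12] of keeping only points that lie deep inside their cells at many scales.

Section II describes the model and states the result. Section III proves the lower bounds, and Section IV constructs the systems. Section V discusses efficiency, and Section VI concludes. Two auxiliary lemmas are proved in Appendix A.

## II. FUNCTIONING AND FORMAL DESCRIPTION OF THE SYSTEM

The sample $X$ and the noises $\xi_k,V_k$ are independent standard Gaussian variables. TU holds $X$ exactly. In cycle $k=1,\dots,n$, BS sends a control $U_k$, and TU receives $Z_k$. Then TU emits $S_k$, and BS observes $Y_k$:
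$$U_k=u_k(Y_1^{k-1}),\quad Z_k=U_k+V_k,\quad S_k=s_k(X,Z_1^k),\quad Y_k=S_k+\xi_k. \tag{1}$$
Letters without indices denote whole sequences. The maps $u_k,s_k$ and the final estimate $\hat X=\hat x(Y)$ are arbitrary Borel functions, subject to
$$E\|S\|^2\le nq,\qquad E\|U\|^2\le nq_f. \tag{2}$$
The MSE is $P_n=E(X-\hat X)^2$, and $P_n^{\min}$ is its infimum over all systems. Our $q$ is the $Q^2$ of [1].

Definition: the *gap* to the Shannon boundary and the *required feedback SNR* are
$$\Delta(q,q_f)=\limsup_{n\to\infty}\frac1n\ln\big[(1+q)^nP_n^{\min}\big],\qquad q_f^*(q,\delta)=\inf\{q_f:\Delta(q,q_f)\le\delta\}.$$

The gap lies between $0$, its value for noiseless feedback, and $\ln(1+q)$, its value for linear systems with noisy feedback.

**Theorem 1.** *For the model (1),(2) there is an absolute constant $K$ such that the following holds for every $q>0$.*

*(a) At the boundary,*
$$\ln(1+q)\le q_f^*(q,0)\le\min\{\ln(1+q)+K,\ 2q+q^2\}.$$

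*(b) For $0\le\delta\le1$ and $\Lambda=-2\ln\big(\delta+(1+q)^{-1/2}\big)$,*
$$\Lambda-3\le q_f^*(q,\delta)\le\Lambda+K.$$

Besides the basic information inequalities, we use the following standard facts (see [13],[14]).

- **(F1)** A standard Gaussian vector $G$ of dimension at most $m$ satisfies $\Pr(\|G\|\ge\sqrt m+t)\le e^{-t^2/2}$ for $t\ge0$.
- **(F2)** A uniform unit vector in $\mathbb R^m$ has inner product at least $\rho\ge0$ with a fixed unit vector with probability at most $e^{-m\rho^2/2}$.
- **(F3)** A ball of radius $\lambda M^{1/m}$ in $\mathbb R^m$ contains at least $M$ points, including its centre, at mutual distances at least $\lambda$.
- **(F4)** If $0<R<\frac12\ln(1+q)$, there are codes of $\lceil e^{mR}\rceil$ words in $\mathbb R^m$, each of energy at most $mq$, whose maximal error probability under nearest-neighbour decoding tends to zero as $m\to\infty$.
- **(F5)** (Brunn–Minkowski) If $A\subset\mathbb R^n$ is nonempty and compact and $A'$ is a ball, then $|A+A'|^{1/n}\ge|A|^{1/n}+|A'|^{1/n}$.

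## III. NECESSARY FEEDBACK SNR

Near the boundary, the observations $Y$ fill almost all the space allowed by the power constraint. Two runs with distant samples can then have close observations. Noise can make TU see the first run while BS sees the second, and essentially only the difference between the controls makes this event unlikely.

### A. Information balance

Fix a system with finite MSE and put $\Delta_n=\frac1n\ln[(1+q)^nP_n]$. Let $T=(X,Z)$ be the data available to TU. With $\phi$ denoting standard Gaussian densities, the joint density of $(T,Y)$ is
$$p(t,y)=\phi(x)\,\phi\big(z-u(y)\big)\,\phi\big(y-s(t)\big). \tag{3}$$
Integrating (3) shows that $p(y)$ and $p(z|x)$ are positive and at most $(2\pi)^{-n/2}$. Since $Y$ and $Z$ have finite second moments, $\ln p(Y)$ and $\ln p(Z|X)$ are integrable.

Let $\gamma$ be the density of $N(0,(1+q)I_n)$, and let $D$ denote relative entropy.

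**Lemma 1.** *We have $D(p_Y\|\gamma)+I(V;Y)\le n\Delta_n/2$. In particular, $E\|E[V|Y]\|^2\le n\Delta_n$.*

*Proof.* Given $(X,V)$, the signal $S_k$ is a function of $Y_1^{k-1}$. Hence $h(Y|X,V)=\frac n2\ln2\pi e$. Also $E\|Y\|^2\le n(1+q)$. Therefore
$$D(p_Y\|\gamma)+I(X,V;Y)\le\tfrac n2\ln(1+q).$$
As $X$ and $V$ are independent, $I(X,V;Y)\ge I(X;Y)+I(V;Y)$. The rate-distortion bound $I(X;Y)\ge\frac12\ln(1/P_n)$ gives the first claim. The second follows because a law with mean $a$ has divergence at least $\|a\|^2/2$ from the standard Gaussian law. ∎

### B. Exchange of observations between two runs

Put $\psi(a)=\ln(1+a^2/P_n)$.

**Lemma 2.** *Let $(X,Y)$ and $(X',Y')$ be jointly distributed copies of the sample and its observations, with controls $U=u(Y)$ and $U'=u(Y')$. Suppose that, for some $\theta>0$,*
$$E\|Y-Y'\|^2\le2n\theta^2,\qquad E\langle U,U'\rangle\ge0. \tag{4}$$
*Then*
$$E\psi(X-X')\le n\big(q_f+\sqrt{\Delta_nq_f}+\theta^2+\sqrt2\,\theta\big)+5.$$

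*Proof.* Draw $T^\circ=(X^\circ,Z^\circ)$ from the conditional law of $T$ given $Y$, conditionally independently of the other variables. Then $(T^\circ,Y)$ has the law $\mathsf P$ given by (3). Let $S^\circ,\xi^\circ,V^\circ$ be the signals and noises of this run. Let $\mathsf Q$ be the law of $(T^\circ,Y')$.

By (3),
$$\iota(t,y):=\ln\frac{p(t,y)}{p(t)p(y)}=\langle s(t),y\rangle+\langle z,u(y)\rangle+\alpha(t)+\beta(y),$$
where $\alpha(T)$ and $\beta(Y)$ are integrable. The laws $\mathsf P$ and $\mathsf Q$ have the same marginals, and $T^\circ-Y-Y'$ is a Markov chain. Thus
$$\begin{aligned}D(\mathsf Q\|\mathsf P)&=I(T^\circ;Y')-E\iota(T^\circ,Y')\\&\le E\iota(T^\circ,Y)-E\iota(T^\circ,Y')\\&=E\langle S^\circ,Y-Y'\rangle+E\langle Z^\circ,U-U'\rangle.\end{aligned}\tag{5}$$

Since $S^\circ=Y-\xi^\circ$, the first term equals
$$\tfrac12E\|Y-Y'\|^2-E\langle\xi^\circ,Y-Y'\rangle\le n(\theta^2+\sqrt2\,\theta).$$
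We also have $Z^\circ=U+V^\circ$, and $E\langle V^\circ,U\rangle=0$ by causality. By (4) and Lemma 1, the second term equals
$$\tfrac12E\|U-U'\|^2-E\big\langle E[V^\circ|Y],U'\big\rangle\le nq_f+n\sqrt{\Delta_nq_f}.$$

Under $\mathsf P$, the variable $e^{\psi(X-\hat X)}$ has mean 2. The inequality $E_{\mathsf Q}g\le D(\mathsf Q\|\mathsf P)+\ln E_{\mathsf P}e^g$ gives
$$E\psi\big(X^\circ-\hat x(Y')\big)\le D(\mathsf Q\|\mathsf P)+\ln2.$$
Finally, $X-X'$ is the sum of $X^\circ-\hat x(Y')$ and the three errors $X-\hat x(Y)$, $\hat x(Y)-X^\circ$ and $\hat x(Y')-X'$. Each of these three has $E\psi\le\ln2$ by Jensen's inequality. Since $\psi(a_1+\dots+a_4)\le\ln4+\sum\psi(a_i)$, the constants add up to $6\ln2<5$. ∎

### C. Close observations of distant samples

**Lemma 3.** *Fix $\theta>0$, and consider a sequence of systems with $n\to\infty$ and $\Delta_n\to\Delta<\infty$. There are pairs of copies satisfying (4) such that*
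$$\frac1nE\psi(X-X')\ge\ln(1+q)-\Delta-2\ln\Big(1+\frac{\Delta\sqrt{1+q}}{2\theta}\Big)-o(1).$$

*Proof.* Put $\varrho=\theta\sqrt n$, and let $\omega(L)$ be the volume of a ball of radius $L$ in $\mathbb R^n$.

Step (A): classes of observations. With probability $1-o(1)$, we have $1\le\|Y\|\le n$ and $p(Y)\ge e^{-n^2}$. This follows from the bound on $p(y)$, from Markov's inequality, and from $e^{-n^2}\omega(n)\to0$.

Split this set into classes
$$e^{-1/n}L<\|y\|\le L,\qquad f/e<p(y)\le f,$$
where $n\ln L$ and $\ln f$ are integers. For large $n$ there are at most $n^4$ classes. Ignore those of probability at most $n^{-5}$. For each remaining class, define $a$ and $d$ by
$$a^n=n^6f\,\omega(L),\qquad d^{-1/n}=1+\Big(1-\frac1a\Big)\frac L\varrho. \tag{6}$$
The probability of the class is at most $f\omega(L)$, so $a>1$ and $0<d<1$.

Step (B): bundles. Fix a class, and restrict the law of $(X,Y)$ to it. Cut the $x$-axis into intervals of length $dn^{-6}$. List the countably many pairs consisting of a set of $n$ distinct intervals and an open ball in $\mathbb R^n$ with radius $\varrho$ and rational centre.

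Process these pairs in turn. Restrict the measure not yet removed to each of the $n$ sets "interval $\times$ ball". Scale the $n$ restrictions down to the smallest of their masses, and remove them. Call their sum a *bundle*. After this operation, at least one of the $n$ sets has no mass left.

We claim that the mass left after all operations is at most $n^{-5}$. Let $m_i$ be the mass left over interval $i$, and consider only $m_i>0$. The density of $X$ is less than 1, so $n^6m_i\le d$. Let $A_i$ be the support of the $y$-marginal of this part of the measure. Then $|A_i|\ge m_i/f$. By (F5) and (6), its open $\varrho$-neighbourhood $A_i^\varrho$ satisfies
$$|A_i^\varrho|\ge\omega(L)\Big(\frac{(n^6m_i)^{1/n}}a+\frac\varrho L\Big)^n\ge n^6m_i\,\omega(L)\Big(\frac1a+\frac\varrho Ld^{-1/n}\Big)^n=n^6m_i\,\omega(L+\varrho).$$

No point lies in $n$ of the sets $A_i^\varrho$. Otherwise a rational point would, and the ball around it would retain mass over $n$ distinct intervals. All these sets lie in the ball of radius $L+\varrho$, so $\sum_i|A_i^\varrho|\le n\,\omega(L+\varrho)$. This proves the claim.

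Step (C): the two copies. The bundles of all classes have total mass $1-o(1)$. Choose a bundle with probability equal to its mass, and draw $(X,Y)$ and $(X',Y')$ independently from it. With the remaining probability, draw $(X,Y)$ from the rest of its law and put $(X',Y')=(X,Y)$.

Both copies have the correct law. Given the bundle, or the common point, they are independent and identically distributed, with observations in one ball of radius $\varrho$. This gives both parts of (4).

Let $\mathcal E$ be the event that a bundle is chosen and the intervals of $X$ and $X'$ are neither equal nor adjacent. Then $\Pr(\mathcal E)\to1$, and $|X-X'|\ge dn^{-6}$ on $\mathcal E$. Using $\psi\ge0$, (6) and Jensen's inequality, we obtain
$$\frac1nE\psi(X-X')\ge\ln(1+q)-\Delta-2\ln\Big(1+E\Big[1_{\mathcal E}\Big(1-\frac1a\Big)\frac L\varrho\Big]\Big)-o(1). \tag{7}$$

Step (D): the last mean value. Put $\tau=L/\sqrt{n(1+q)}$. The inequalities $\ln(\tau/a)\le\tau/a-1$ and $2\tau\le\tau^2+1$ give
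$$(1-1/a)\tau\le\ln(a/\tau)+(\tau^2-1)/2.$$
Since $\omega(\sqrt{n(1+q)})\le(2\pi e(1+q))^{n/2}$, it follows that on $\mathcal E$
$$n\Big(1-\frac1a\Big)\tau\le\ln\frac{p(Y)}{\gamma(Y)}+\frac{(e^{2/n}-1)\|Y\|^2}{2(1+q)}+6\ln n+1.$$
The middle term has mean $O(1)$. The negative part of $\ln(p/\gamma)$ has mean at most $E[\gamma/p]=1$, so its positive part has mean at most $D(p_Y\|\gamma)+1$. Lemma 1 now gives
$$E\big[1_{\mathcal E}(1-1/a)\tau\big]\le\Delta/2+o(1).$$
Substitute this into (7), using $L/\varrho=\tau\sqrt{1+q}/\theta$. ∎

### D. The lower bounds

Choose systems for which $\Delta_n\to\Delta(q,q_f)$ along a subsequence. Lemmas 2 and 3 give the following result.

**Theorem 2.** *In the model (1),(2), the gap $\Delta=\Delta(q,q_f)$ satisfies, for every $\theta>0$,*
$$\ln(1+q)-\Delta\le q_f+\sqrt{\Delta q_f}+\theta^2+\sqrt2\,\theta+2\ln\Big(1+\frac{\Delta\sqrt{1+q}}{2\theta}\Big). \tag{8}$$

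If $\Delta=0$, letting $\theta\to0$ gives $q_f\ge\ln(1+q)$.

If $\Delta\le\delta$ with $0<\delta\le1$, taking $\theta=1/2$ gives $\Lambda\le q_f+\sqrt{\delta q_f}+2$. Either $q_f\ge\Lambda$, or $\delta q_f\le2\delta\ln(1/\delta)<1$. In both cases $q_f\ge\Lambda-3$. This proves the lower bounds of Theorem 1.

Remark: the argument works unchanged if each control $U_k$ is a vector of any finite dimension. Extra feedback bandwidth therefore cannot overcome these bounds on the feedback energy.

## IV. SUFFICIENT FEEDBACK SNR

### A. Checking and retransmission

Definition: fix $\varepsilon>0$. A *checking protocol of rate $r>0$* is given for all large multiples $n$ of a fixed integer. It consists of an ordered finite set $\mathcal C$, a subset $\mathcal G$ with $|\mathcal G|\ge\frac12e^{nr}$, and a procedure for the first $(1-\varepsilon)n$ cycles. TU starts with a word $s\in\mathcal G$, BS produces a word $\hat s\in\mathcal C$, and TU accepts or rejects. The energies used are at most $(1-\varepsilon)nq$ and $nq_f$. With $N$ denoting the absolute difference between the ranks of $s$ and $\hat s$ in $\mathcal C$, we require, uniformly in $s\in\mathcal G$,
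$$\Pr(\text{reject})\to0,\qquad E\big[N^21_{\text{accept}}\big]=O(1). \tag{9}$$

**Lemma 4.** *If a checking protocol of rate $r$ exists, then $\Delta(q,q_f)\le\ln(1+q)-2r$.*

*Proof.* Divide $[-n,n]$ into $M=\lceil e^{nr}/2\rceil$ equal intervals, and assign $M$ words of $\mathcal G$ to them in increasing order. TU uses the word of the interval nearest to $X$. BS tentatively chooses the largest assigned word not exceeding $\hat s$, or the first if there is none. Its interval number is wrong by at most $N$.

By (F3), there are $M+1$ points of $\mathbb R^{\varepsilon n}$, including the origin, with norms $O(\sqrt n)$ and mutual distances at least $2(1+2\sqrt r)\sqrt n$. In the last $\varepsilon n$ cycles, TU sends the origin if it accepts, and otherwise the point that names its interval. By (9), the mean energy of this signal is $o(n)$, so (2) holds for large $n$. By (F1), BS decodes it wrongly with probability at most $e^{-2nr}$.

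BS outputs the midpoint of the named interval, or of its tentative interval if it decodes the origin. Then
$$P_n\le(2n/M)^2\big(1+E[(N+1)^21_{\text{accept}}]\big)+4n^2e^{-2nr}+4E[X^2;|X|>n]=O(n^2e^{-2nr}).$$
For other values of $n$, leave a bounded number of cycles idle. ∎

### B. A simple system for weak forward channels

Let $1+q_f=(1+q)^2$, $0<R<\frac12\ln(1+q)$ and $n=(B+2)m$. TU sends $B$ successive words $s_1,\dots,s_B$ from a code (F4) of length $m$ and size $M_0=\lceil e^{mR}\rceil$. Order the sequences lexicographically.

During block $b+1$, BS sends a hash $h_b(\hat s_1,\dots,\hat s_b)$ with $M_0^2$ possible values. A code (F4) does this reliably, because $2R<\frac12\ln(1+q_f)$. TU accepts if every decoded hash agrees with $h_b(s_1,\dots,s_b)$. The probability of rejection tends to zero.

Choose all hash values independently and uniformly. If the first decoding error is in block $b$, then $N\le M_0^{B-b+1}$, and the probability of acceptance is at most $M_0^{-2(B-b+1)}$. Thus $N^21_{\text{accept}}$ has mean at most 1. For some fixed hashes, at least half of the words therefore have mean at most 2, and these words form $\mathcal G$.

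Apply Lemma 4 with $r=RB/(B+2)$. Letting $B\to\infty$ and $R\to\frac12\ln(1+q)$ gives $q_f^*(q,0)\le2q+q^2$.

### C. The system with logarithmic feedback SNR

A hash is inefficient at high SNR, because its protection grows only with the capacity of the feedback channel. Nearly orthogonal signals give protection proportional to their energy, but few of them fit into the available cycles. We arrange the code so that, near the transmitted word, the significant digits of the sample can take only few values.

We need two lemmas, proved in Appendix A.

**Lemma 5.** *If a code in $\mathbb R^m$, $m\ge3$, has maximal error probability at most $1/2$ in standard Gaussian noise, then every ball of radius $w\sqrt m$, $w\ge1$, contains at most $(3w)^m$ of its words.*

**Lemma 6.** *For $\varrho>0$, every finite subset of $\mathbb R^m$ has a random partition into cells, each contained in a ball of radius $\varrho$, with the following properties. For each point $s$ of the set and $t>0$, the points within distance $t\varrho$ of $s$ occupy on average at most $e^{5mt}$ cells. If $t\le1/2$, they occupy a single cell with probability at least $e^{-3mt}$.*

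Fix integers $J\ge1$ and $B>J$, and a rate $0<R<\frac12\ln(1+q)$. Define the absolute constants
$$K_1=\tfrac12\ln\sum_{w\ge1}\exp\big(484w-\tfrac18(w-3)_+^2\big),\qquad H=\lceil K_1\rceil+11. \tag{10}$$

*1. Forward transmission.* Let $n$ be a multiple of $2^{B+2}$. Use successive blocks of lengths $n_b=2^{-b}n$, $b=1,\dots,B+1$, so that $\varepsilon=2^{-B-1}$. In block $b\le B$, TU sends a word $s_b$ of a code $\mathcal C_b$ from (F4), and BS takes the nearest word $\hat s_b$. Put $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_B$.

During block $b+1$, BS sends a *tag* and, if $b\le J$, a *signature*. Each occupies $n_b/4$ cycles. TU accepts if all of them pass the tests described below.

*2. Tags.* Put $\lambda_b=1+\sqrt{32Hb}$. Colour $\mathcal C_b$ greedily so that distinct words within distance $2\lambda_b\sqrt{n_b}$ have different colours. By Lemma 5, at most $(6\lambda_b)^{n_b}$ colours are needed.

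By (F3), the colours can be represented by tags in $\mathbb R^{n_b/4}$ with mutual distances at least $2\lambda_b\sqrt{n_b}$ and norms at most $2\lambda_b(6\lambda_b)^4\sqrt{n_b}$. The tags sent in all blocks have total energy at most $K_2n$, where
$$K_2=4\cdot6^8\sum_{b\ge1}2^{-b}\lambda_b^{10}<\infty.$$

BS sends the tag of $\hat s_b$. The test passes if the received vector is at distance less than $\lambda_b\sqrt{n_b}$ from the tag of $s_b$.

Let $\mathcal F_b$ be the event that $\hat s_b\ne s_b$ but this test passes. The distance $\|\hat s_b-s_b\|$ is at most twice the norm of the forward noise in block $b$. So on $\mathcal F_b$, either that noise or the noise on the tag has norm at least $\lambda_b\sqrt{n_b}$. By (F1),
$$\Pr(\mathcal F_b)\le2e^{-16Hbn_b}. \tag{11}$$

*3. Cells and signatures.* For $b\le B$ and $j\ge1$, partition $\mathcal C_b$ into cells contained in balls of radius $e^j\sqrt n$. If $e^j\ge\sqrt q$, use a single cell. Otherwise use Lemma 6, independently for different $(b,j)$. Let $c_{b,j}(s)$ be the cell of $s_b$. By Lemma 5,
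$$|c_{b,j}(s)|\le(3e^j2^{b/2})^{n_b}\le e^{n_b(j+b+1)}. \tag{12}$$

For $1\le k\le J$, define the *key*
$$\kappa_k(s)=\big(c_{b,j}(s):\ b\le k\le j\big).$$
It depends only on the first $k$ blocks. To each value of this key assign an independent uniform point on the sphere of radius $\sqrt{2n}$ in $\mathbb R^{n_k/4}$. This point is the signature $\sigma_k(s)$. BS sends $\sigma_k(\hat s)$ during block $k+1$. The total feedback energy is at most $(2J+K_2)n$.

*4. Permissible words.* For integers $w\ge1$, let $\mathcal N_w(s)$ be the set of words of $\mathcal C$ within distance $w\sqrt n$ of $s$. Let $\mathcal G$ consist of the words $s$ that satisfy, for all $w\ge1$ and $k\le J$:

- **(G1)** The key $\kappa_k$ takes at most $\exp(12nwe^{-k})$ values on $\mathcal N_w(s)$.
- **(G2)** If $s'\in\mathcal N_w(s)$ and $\kappa_k(s')\ne\kappa_k(s)$, then $\langle\sigma_k(s),\sigma_k(s')\rangle\le2n\sqrt{128w(2/e)^k}$.
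- **(G3)** For all $b$ and all $j\ge J+w$, the function $c_{b,j}$ is constant on $\mathcal N_w(s)$.

Fix $s$. By Lemma 6 and independence, the mean number of values in (G1) is at most
$$\prod_{b\le k\le j}\exp(5n_bwe^{-j})\le\exp(8nwe^{-k}).$$
By (F2), each value other than $\kappa_k(s)$ violates (G2) with probability at most $\exp(-16nwe^{-k})$. Markov's inequality and a union bound over $k$ and $w$ show that (G1) or (G2) fails with probability $O(\exp(-4ne^{-J}))$.

Condition (G3) holds if, for all $b$ and $i\ge1$, the words within distance $i\sqrt n$ of $s_b$ lie in one cell of level $J+i$. By Lemma 6, this has probability at least
$$\exp\Big(-3n\sum_{i\ge1}ie^{-J-i}\Big)\ge\exp(-3ne^{-J}).$$
If $e^J\ge\sqrt q$, it holds always. Put $\eta=0$ in that case and $\eta=3e^{-J}$ otherwise. For large $n$, we can therefore fix the partitions and signatures so that
$$|\mathcal G|\ge\tfrac12e^{-n\eta}|\mathcal C|\ge\tfrac12e^{nr},\qquad r=R(1-2^{-B})-\eta. \tag{13}$$

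*5. Test of a signature.* The received vector $z$ passes test $k$ if
$$\langle z-\sigma_k(s),g\rangle\le\|g\|\sqrt{32nwe^{-k}} \tag{14}$$
for all $w\ge1$ and all $g=\sigma_k(s')-\sigma_k(s)$ with $s'\in\mathcal N_w(s)$.

*6. Order of the words.* Put $c_{1,j}(s)=\{s_1\}$ for $j\le0$. For $i\ge H$, define the label
$$\ell_i=\big(c_{1,i-2H},\ c_{2,2+i},\ c_{3,3+i},\dots,c_{B,B+i}\big).$$
These labels are constant for large $i$. Order $\mathcal C$ lexicographically by
$$\dots,\ \ell_{H+2},\ \ell_{H+1},\ \ell_H,\ s_2,\ s_3,\dots,s_B,$$
using any fixed order for the values of each entry. This is a total order, because $\ell_H$ determines $s_1$.

### D. Analysis of the errors

We verify (9) for $s\in\mathcal G$.

With probability $1-o(1)$, we have $\hat s=s$. The tags then pass with probability $1-o(1)$ by (F1). By (G1), signature $k$ fails with probability at most $\sum_w\exp\big((12-16)nwe^{-k}\big)=o(1)$. This proves the first part of (9).

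For the second part, let $\xi$ be the forward noise in the first $B$ blocks, and put $W=1+\lfloor2\|\xi\|/\sqrt n\rfloor$. Then $\hat s\in\mathcal N_W(s)$. By (F1), $\Pr(W\ge w)\le\exp(-n(w-3)_+^2/8)$, so (10) gives
$$Ee^{484nW}\le e^{2nK_1}. \tag{15}$$

Condition on $\xi$ and on the noise on the tags. Suppose that $\kappa_k(\hat s)\ne\kappa_k(s)$. Apply (14) with $w=W$ and $g=\sigma_k(\hat s)-\sigma_k(s)$. By the Chernoff bound, test $k$ passes with probability at most
$$\exp\Big(-\tfrac12\|g\|^2+\|g\|\sqrt{32nWe^{-k}}\Big)\le\exp\Big(-2n+39n\sqrt W(2/e)^{k/2}\Big).$$
Here we used (G2) and $\|g\|\le\sqrt{8n}$.

Let $\nu$ be the number of keys on which $s$ and $\hat s$ differ. The noises on different signatures are independent, and $39\sum_{k\ge1}(2/e)^{k/2}<240$. Hence the conditional probability that all signatures pass is at most
$$\exp(-2n\nu+240nW). \tag{16}$$

If $c_{b,j}(\hat s)\ne c_{b,j}(s)$ for some $j\ge1$, then $j<J+W$ by (G3). All keys with $b\le k\le\min(j,J)$ then differ, so
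$$\nu\ge j-b+1-W. \tag{17}$$

**Errors that change a label.** Let $i\ge H$ be the largest index with $\ell_i(\hat s)\ne\ell_i(s)$. All words between $s$ and $\hat s$ share the label $\ell_{i+1}$. By (12),
$$\frac{\ln N}n\le\frac{(i-2H)_++3}2+\sum_{b\ge2}2^{-b}(i+2b+2)=\frac{i+(i-2H)_++11}2.$$
Since $i\ge H$, this gives
$$N^2\le e^{n(2i-H+11)}. \tag{18}$$
There are two cases.

1. The label $\ell_i$ differs in a block $b\ge2$. Then $\nu\ge i-W$ by (17). By (15), (16) and (18), these errors contribute to $E[N^21_{\text{accept}}]$ at most
$$e^{n(11-H)}Ee^{242nW}\le1.$$

2. The label $\ell_i$ differs only in block 1. Then $\nu\ge i-2H-W$, by (17) if $i>2H$ and trivially otherwise. Acceptance also requires $\mathcal F_1$, which has probability at most $2e^{-8Hn}$ by (11). By the Cauchy–Schwarz inequality and (15), these errors contribute at most
$$e^{n(3H+11)}E\big[1_{\mathcal F_1}e^{242nW}\big]\le\sqrt2\,e^{n(K_1+11-H)}\le\sqrt2.$$

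**Errors that change no label.** Let $b$ be the first block in error. Then $b\ge2$, and the words between $s$ and $\hat s$ share $\ell_H$ and $s_1,\dots,s_{b-1}$. By (12),
$$\ln N^2\le2\sum_{b'\ge b}n_{b'}(H+2b'+1)\le4n_b(H+2b+3)\le16Hbn_b.$$
Acceptance requires $\mathcal F_b$, so by (11) each $b$ contributes at most 2.

Altogether $E[N^21_{\text{accept}}]\le2B+1$, which proves (9).

Apply Lemma 4 with the rate (13). If $r\le0$, its conclusion holds trivially. Letting $B\to\infty$ and $R\to\frac12\ln(1+q)$ gives the following result.

**Theorem 3.** *In the model (1),(2), for every $q>0$ and every integer $J\ge1$,*
$$\Delta(q,\,2J+K_2)\le6e^{-J},$$
*and this gap is zero if $e^J\ge\sqrt q$.*

Given $0\le\delta\le1$, take $J=\lceil\ln\min\{6/\delta,\sqrt{1+q}\}\rceil$, with $6/0=\infty$. The gap is then at most $\delta$. The minimum is at most $7/(\delta+(1+q)^{-1/2})$, so $2J\le\Lambda+6$. This proves the remaining upper bounds of Theorem 1, with $K=K_2+6$. ∎

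## V. EFFICIENCY OF THE SYSTEMS

### A. Feedback energy per bit

As in [1], let a cycle last $1/(2F_0)$ seconds. The output bit-rate is $(F_0/n)\log_2(1/P_n)$, and the forward capacity is $F_0\log_2(1+q)$. A gap $\Delta$ is thus an asymptotic loss of $F_0\Delta/\ln2$ bit/s.

At the boundary, the received feedback energy per delivered bit, divided by the one-sided density of the feedback noise, is $q_f/\log_2(1+q)$. Theorem 1(a) gives
$$\frac{q_f^*(q,0)}{\log_2(1+q)}\ge\ln2,\qquad\lim_{q\to\infty}\frac{q_f^*(q,0)}{\log_2(1+q)}=\ln2.$$

Intermediate conclusion: to remain at the boundary as $n\to\infty$, a system must spend at least the Shannon limit of $-1.59$ dB per delivered bit on its *feedback* channel. As $q\to\infty$, this amount is asymptotically sufficient.

### B. Loss with a poorer feedback channel

Solving Theorem 1(b) for the gap gives, for $q_f\ge K$,
$$e^{-(q_f+3)/2}-\frac1{\sqrt{1+q}}\ \le\ \Delta(q,q_f)\ \le\ \Big(e^{-(q_f-K)/2}-\frac1{\sqrt{1+q}}\Big)_+.$$
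The worst gap over all forward SNRs therefore has the exact order $e^{-q_f/2}$ as $q_f\to\infty$. For any prescribed positive loss of bit-rate, one fixed feedback SNR serves all forward SNRs.

### C. Other factors

1. Constraint (2) limits mean energy over the whole transmission. Our systems use this freedom in the retransmission and in the uneven distribution of feedback energy over time. No claim of sufficiency is made under peak or per-cycle limits.

2. The value of $K$ given by the proof is very large. Theorem 3 identifies the scaling law and is not a practical design.

3. The noise in [1] may also include internal noise of TU. If TU sees only one copy of the sample per cycle, each with independent Gaussian noise of variance $\sigma_v^2$, then $P_n\ge\sigma_v^2/(n+\sigma_v^2)$ for every system. Our result removes the part of the threshold effect that is caused by the feedback channel.

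## VI. CONCLUDING REMARKS

Under mean energy constraints, a single Gaussian sample can be transmitted with the noiseless-feedback exponent once the feedback SNR exceeds a finite, positive critical value. That value is $\ln(1+q)$ up to an absolute additive constant. Below it, every system of the form (1),(2) loses a positive part of the bit-rate.

The exact critical value at a given $q$ remains open. As $q\to0$, Theorem 1 places it between $(1-o(1))q$ and $(2+o(1))q$.

## Appendix A

*Proof of Lemma 5.* Move the centre of the ball to the origin. Let $\gamma_w$ be the density of $N(0,(1+w^2)I_m)$. For $\|s\|\le w\sqrt m$, the inequality
$$\|y\|^2\le(1+w^2)\|y-s\|^2+(1+w^{-2})\|s\|^2$$
gives $\phi(y-s)\le\big(e(1+w^2)\big)^{m/2}\gamma_w(y)$.

Integrate this over the decoding region of $s$, and sum over the words in the ball. The regions are disjoint, and each integral on the left is at least $1/2$. The number of words is therefore at most $2(2ew^2)^{m/2}$, which is at most $(3w)^m$ for $m\ge3$. ∎

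*Proof of Lemma 6.* Draw an infinite sequence of independent uniform centres from a ball that contains the $2\varrho$-neighbourhood of the set. Assign each point to the first centre within distance $\varrho$ of it. The points assigned to one centre form a cell.

Consider a ball of radius $t\varrho$, $t\le1/2$, that meets the set, and let $o$ be its centre. Only centres within distance $(1+t)\varrho$ of $o$ can receive points of this ball. Each such centre, independently, lies within distance $(1-t)\varrho$ of $o$ with probability
$$\beta=\Big(\frac{1-t}{1+t}\Big)^m\ge e^{-3mt}.$$
When this happens, it receives all points of the ball that are still unassigned. The points of the ball therefore occupy one cell with probability at least $\beta$, and at most $1/\beta$ cells on average.

For $t>1/2$, a volume argument covers the ball of radius $t\varrho$ by at most $(1+4t)^m$ balls of radius $\varrho/2$. Each of them meets at most $3^m$ cells on average. The total is at most $(3+12t)^m\le e^{5mt}$. ∎
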